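# Congestion Bounds and Existence Theorems for Shortest-Path Routing in Networks with Short Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

In shortest-path routing, every link is given a weight and every demand follows its unique shortest path. The traffic toward each destination is then a confluent flow, and all these flows are determined by one metric. Given an $n$-node network and an arbitrary traffic matrix, we ask how small the maximum load on a node can be made by choosing the weights.

Our main result is a randomized polynomial-time algorithm that comes within a factor $2^{O((\log\log n)^2)}$ of the best splittable flow. It applies to every network that can carry uniform all-to-all traffic with polylogarithmic congestion, such as an expander or a hypercube. It rests on a tie-breaking theorem for arbitrary networks: if all shortest paths of the demands have at most $h$ links, then any splittable flow on them can be replaced by unique shortest paths at a loss of $(h\log n)^{O(\log h)}$. Also in arbitrary networks, we come within $2^{O((\log n\log H)^{2/3})}$ of the best flow on paths of at most $H$ links. For acyclic networks of depth $h$, we prove that weights losing only a factor $(h+1)(1+\ln n)$ exist.

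## 1 Introduction

This paper gives approximation algorithms and an existence theorem for *shortest-path routing*. The operator of a network chooses one positive weight per link, in such a way that each demand has a unique shortest path. The demand is then sent along that path.

This is how link-state protocols such as OSPF behave when traffic is not split. It is also the main motivation for the theory of *confluent flows*, in which all traffic for a destination leaves a node on a single link. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [5] showed that, for one commodity with $k$ sinks, confluence raises the maximum node load by a factor of at most $1+\ln k$. With one commodity this also settles shortest-path routing, since a forest directed toward the sinks is a shortest-path forest for suitable weights.

With many destinations the two notions separate. A multicommodity confluent flow may choose a tree for each destination freely, whereas a shortest-path routing must derive all its trees from the same weights. The authors of [5] point out that shortest-path routing pays no attention to congestion. We ask how far a good choice of weights can repair this.

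As in [5], we measure congestion at nodes, all of which have the same capacity. By linear programming duality, some optimal splittable flow uses only shortest paths for suitable weights [18], so the difficulty lies in the ties. Breaking them blindly can be as bad as possible. Suppose each of $k$ unit demands has a private two-link path, and another two-link path through a common hub. The optimum is 1, but independent, identically distributed perturbations of the unit weights put an expected load of $k/2=\Omega(n)$ on the hub. A factor of $n$ is achieved by every routing, and we know of no better earlier guarantee for general traffic in the classes of networks treated here.

### 1.1 Our results

All results hold for every traffic matrix. The first three apply to both directed and undirected networks. An undirected link receives a single weight for both directions.

For a strongly connected network, let $\kappa$ be the least congestion with which $1/n$ units can be sent, splittably, between every ordered pair of nodes. Expanders and hypercubes have $\kappa=O(\log n)$.

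- Our main result is a randomized polynomial-time algorithm that finds weights whose congestion is within a factor $2^{O(\log^2(\kappa\log n))}$ of the best splittable flow (Section 4.1). For polylogarithmic $\kappa$, the factor is $2^{O((\log\log n)^2)}$.

The algorithm first finds weights whose shortest paths have few links and support a good splittable flow. It then breaks the ties. The second step needs no assumption on $\kappa$.

- Suppose that, under given weights, every shortest path of every demand has at most $h$ links, and that these paths support a splittable flow of congestion $C$. We find new weights that select one of these paths for each demand and have congestion $C\cdot(h\log n)^{O(\log h)}$ (Section 3).

Networks with large $\kappa$ may still be able to serve their actual traffic over short routes.

- In any network and for any $H\ge2$, we find weights within a factor $2^{O((\log n\log H)^{2/3})}$ of the best splittable flow on paths of at most $H$ links (Section 4.2). This is $n^{o(1)}$ whenever $\log H=o(\sqrt{\log n})$.

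Finally, a different argument gives a sharper bound for acyclic networks, which include multistage switching networks.

- If the network is acyclic and all its paths have at most $h$ links, there exist weights within a factor $\min\{(h+1)(1+\ln n),\,1+\sqrt{(n\ln n)/2}\}$ of the best splittable flow (Section 5). Here we prove existence only.

The same bounds hold for the maximum *link* load, with an extra factor of the maximum degree $\Delta$. Indeed, the maximum node load of any flow lies between its maximum link load and $\Delta$ times that. One demand with $\Delta$ disjoint two-link paths shows that the gap for link load can be $\Delta$.

We do not prove a polylogarithmic bound for all networks, nor that the dependence on route length in our bounds is necessary. Both questions remain open.

### 1.2 Related work

Fortz and Thorup [11] studied the choice of OSPF weights when traffic is split evenly at ties. They proved NP-hardness and proposed a local search heuristic. That version admits no constant-factor approximation unless P = NP [7]. For unique shortest paths with arbitrary link capacities, Bley [3] proved NP-hardness of approximation within $n^{1-\varepsilon}$, gave an $O(|E|)$-approximation, and exhibited a gap of $\Omega(n^2)$; see also [14]. Strong guarantees therefore require a restricted model, such as the uniform node capacities of [5].

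Multicommodity confluent flows, and the rounding that picks next hops independently at random, are studied in [6]. If each demand may use an arbitrary single path, randomized rounding [16] loses only $O(\log n/\log\log n)$. Neither method produces paths that come from a metric. The conditions for a path system to come from one are intricate [4, 9].

Our tie-breaking algorithm uses a random walk that sticks to the faces of a polytope, an idea of Lovett and Meka [15]. Paying for variance with a concave potential is similar in spirit to the energy argument of Bansal, Dadush and Garg [1]. The parameter $\kappa$ is a normalized fractional form of the forwarding index [8], and we use it through routing via a random intermediate node [17].

## 2 Shortest-path routing problem definitions

Let $G=(V,E)$ be a simple directed or undirected graph with $n\ge4$ nodes. We call its edges *links*, and write $\lg$ for $\log_2$. Commodity $i$ has a source $s_i$, a destination $t_i\neq s_i$ reachable from it, and a demand $d_i>0$.

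A *splittable flow* distributes each $d_i$ over simple $s_i$–$t_i$ paths. The *load* of a node or link is the total flow on paths containing it. The *congestion* is the maximum load of a node, and $C^*$ denotes its minimum over all splittable flows. Endpoints count toward loads, so the total demand is at most $nC^*$.

For positive link weights $w$, let $\mathcal P_i(w)$ be the set of shortest $s_i$–$t_i$ paths. We call $w$ *strict* if each $\mathcal P_i(w)$ consists of one path. The congestion of strict weights is that of the flow along these paths. We call $w$ *$h$-short* if every path in every $\mathcal P_i(w)$ has at most $h$ links.

We refer to nodes and links together as *elements*, and put $Z=V\cup E$ and $N=|Z|\le n^2$. A path $P$ has an incidence vector $\chi_P\in\{0,1\}^Z$. The load vectors of the splittable flows on shortest paths form the polytope

$$F(w)=\sum_i d_i\,\mathrm{conv}\{\chi_P: P\in\mathcal P_i(w)\}\subseteq\mathbb R^Z .$$

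Costs on elements can be moved to links. For $c\in\mathbb R^Z$ and a link $e=uv$, let $\hat c(e)=c(e)+\frac12(c(u)+c(v))$. Every $s$–$t$ path $P$ with $s\ne t$ then satisfies

$$\hat c(P)=c\cdot\chi_P-\tfrac12\big(c(s)+c(t)\big). \tag{1}$$

In particular, positive node weights can be replaced by positive link weights with the same shortest paths.

**Lemma 1.** *Every nonempty face of $F(w)$ equals $F(w')$ for some positive weights $w'$ with $\mathcal P_i(w')\subseteq\mathcal P_i(w)$ for all $i$. If the face is a vertex, then $w'$ is strict.*

*Proof.* Let the face consist of the minimizers of $c\cdot x$. A flow attains this minimum exactly when each commodity uses only the paths of $\mathcal P_i(w)$ that minimize $c\cdot\chi_P$. By (1), these are the shortest paths for $w'=w+\varepsilon\hat c$ when $\varepsilon>0$ is small. If some commodity had two such paths, the face would contain two points. ∎

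An element $z$ is *flexible* in a face $F=F(w')$ if $x(z)$ is not constant on $F$. Equivalently, some commodity has one $w'$-shortest path that contains $z$ and another that does not. Passing to a smaller face creates no new flexible elements.

Call a node and a link *adjacent* if the node is an end of the link. For a flexible element $z$, the *ball* $\mathrm{Ball}_F(z,r)$ consists of the elements reachable from $z$ in at most $r$ steps between adjacent flexible elements.

## 3 Congestion minimization by tie-breaking

In this section we round a point of $F(w)$ to a vertex. Section 3.1 gives the algorithm, and Section 3.2 analyzes the random walk that it uses.

### 3.1 The tie-breaking algorithm

We first outline the idea. If the flexible elements form only small clusters, then little traffic can be drawn to any one node, however the remaining ties are broken. We reach this situation by doubling a radius. Suppose all balls of radius $r$ have at most $K$ elements. Then balls of radius $2r$ have at most $K^2$, and a random walk brings this back to $K$ while multiplying the loads by at most $K^3$.

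Let $w$ be $h$-short, where we may assume $2\le h\le n$. Set

$$\ell=\lceil\lg 8N\rceil,\qquad K=40h\ell,\qquad J=\lceil\lg 2h\rceil .$$

The algorithm is given a point $x\in F(w)$ of congestion $C$. Throughout, $F$ denotes the smallest face of $F(w)$ containing the current $x$.

**TIEBREAK**$(w,x)$:

1. **Thinning:** For $j=0,1,\dots,J$, let $\mathcal S$ be the family of all balls of radius $2^j$ in $F$. Replace $x$ by THIN$(x,\mathcal S,3K^{3j}C)$.
2. **Output:** Return strict weights for an arbitrary vertex of $F$.

**Theorem 2.** *Let $w$ be $h$-short, $h\ge2$, and let its shortest paths support a splittable flow of congestion $C$. In expected polynomial time, TIEBREAK finds strict weights whose paths are $w$-shortest and whose congestion is at most*

$$9K^{3J+2}\,C=(h\log n)^{O(\log h)}\,C .$$

The proof uses two lemmas. We write $x(S)=\sum_{z\in S}x(z)$.

**Lemma 3 (Thinning).** *Let $w$ be $h$-short, and let $x$ lie in a face $F$ of $F(w)$. Let $\mathcal S$ be a family of at most $N$ subsets of $Z$. Suppose that $\|x\|_\infty\le B$, and that $x(S)\le B$ for all $S\in\mathcal S$. In expected polynomial time, THIN$(x,\mathcal S,B)$ finds $x'\in F$ such that:*

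1. *$\|x'\|_\infty\le KB$;*
2. *each $S\in\mathcal S$ has at most $K$ elements that are flexible in the smallest face containing $x'$.*

**Lemma 4 (Small balls).** *Let $w$ be $h$-short, and let $F$ be a face of $F(w)$ in which every ball of radius $2h$ has at most $K$ elements. If some $x\in F$ has congestion at most $L$, then every point of $F$ has congestion at most $(2K+1)L$.*

*Proof.* Write $F=F(w')$ as in Lemma 1. Call an element *forced* for commodity $i$ if it lies on every path of $\mathcal P_i(w')$. The commodities for which a given node $u$ is forced have total demand at most $x(u)\le L$.

Fix a node $v$, and consider a commodity $i$ with a path $P\in\mathcal P_i(w')$ through $v$. If $v$ is forced for $i$, charge $i$ to $v$. Otherwise, charge $i$ to the last forced element $u$ that precedes $v$ on $P$. This element exists because $s_i$ is forced. It is a node, because both ends of a forced link are forced.

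In the second case, all elements of $P$ after $u$, up to and including $v$, are flexible. Hence $u$ is an end of a link in $\mathrm{Ball}_F(v,2h)$.

So every commodity that can use $v$ is charged to one of at most $2K+1$ nodes, and each of these is charged demand at most $L$. ∎

**Proof of Theorem 2:** We show by induction that after round $j$ we have $\|x\|_\infty\le3K^{3j+1}C$, and every ball of radius $2^j$ has at most $K$ elements.

Initially every element has load at most $C$, and the links at any node have total load at most $2C$. A ball of radius 1 therefore has load at most $3C$, so Lemma 3 applies in round 0.

Before round $j\ge1$, a ball of radius $2^j$ is covered by at most $K$ balls of radius $2^{j-1}$. It thus has at most $K^2$ elements, and its load is at most $K^2\cdot3K^{3j-2}C=3K^{3j}C$. So Lemma 3 applies again.

After any round, each ball lies inside the old ball with the same center and radius, and consists of elements that are still flexible. The two conclusions of Lemma 3 therefore complete the induction.

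Since $2^J\ge2h$, Lemma 4 bounds the congestion of every vertex of the final face by $(2K+1)\cdot3K^{3J+1}C\le9K^{3J+2}C$. Lemma 1 supplies the strict weights. Appendix A describes the computations. ∎

### 3.2 The thinning walk

Let $\Pi$ be the orthogonal projection of $\mathbb R^Z$ onto the linear span of $F-F$. Row $z$ of $\Pi$ is zero if $z$ is not flexible. Because paths are short, the other rows cannot be small.

**Lemma 5.** *If $w$ is $h$-short and $z$ is flexible in a face $F$ of $F(w)$, then $\Pi_{zz}\ge1/(4h)$.*

*Proof.* Write $F=F(w')$. Some commodity has $w'$-shortest paths $P,P'$ with $z\in P\setminus P'$. The vector $g=\chi_P-\chi_{P'}$ satisfies $\Pi g=g$, $g(z)=1$ and $\|g\|_2^2\le4h$. Writing $e_z$ for the unit vector of $z$, we get

$$1=(g\cdot\Pi e_z)^2\le\|g\|_2^2\,\|\Pi e_z\|_2^2\le4h\,\Pi_{zz}. \qquad ∎$$

By scaling the demands we may assume $B=1$. Let $\gamma=N^{-2}$ and $T=16h\ell N/\gamma^2$. Whenever $x$ moves, we update $F$ to the smallest face containing $x$ and recompute $\Pi$.

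**THIN**$(x,\mathcal S,1)$: Perform steps 1 and 2 for $t=1,\dots,T$, and then perform step 3.

1. **Settling:** While some point $x\pm\gamma\Pi e_z$ lies outside $F$, move $x$ toward that point as far as $F$ allows.
2. **Random step:** Choose $z\in Z$ and a sign, uniformly and independently. Add $\delta_t=\pm\gamma\Pi e_z$ to $x$.
3. **Test:** If $x$ satisfies both conclusions of Lemma 3, return it. Otherwise restart from the input point.

**Proof of Lemma 3:** We show that one attempt succeeds with probability at least $5/8$.

Let $y_t$ be the input point plus $\delta_1+\dots+\delta_t$. Every settling move lowers the dimension of $F$ and has length at most $\gamma$. So $x$ and $y_t$ differ by at most $N\gamma=1/N$ in each coordinate, and in particular $y_t\ge-1/N$. Conditioned on everything before the $t$-th random step,

$$\mathbb E\,\delta_t=0,\qquad \mathbb E\,\delta_t\delta_t^{\mathsf T}=\frac{\gamma^2}{N}\,\Pi,\qquad\|\delta_t\|_2\le\gamma. \tag{2}$$

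Say that $z$ becomes *saturated* at the first time $t\ge0$ with $y_t(z)\ge1$. Let $\tilde y_t(z)$ be $y_t(z)$ stopped at that time, so that $-1/N\le\tilde y_t(z)\le1+\gamma$. Saturation is used only in the analysis and does not affect the walk.

Call $z$ *active* in a random step if it is flexible and not yet saturated. In step $t$, the value $\tilde y(z)$ changes by $\delta_t(z)$ if $z$ is active, and is unchanged otherwise.

*Elements that stay flexible become saturated.* The quantity $\tilde y_t(z)^2$ lies in $[0,2]$. By (2) and Lemma 5, it grows in expectation by at least $\gamma^2/(4hN)$ in each step in which $z$ is active. Hence, after any history, the expected number of further active steps is at most $8hN/\gamma^2$.

By Markov's inequality, $z$ is active throughout a block of $16hN/\gamma^2$ steps with conditional probability at most $1/2$. There are $\ell$ such blocks, and $2^{-\ell}\le1/(8N)$. So with probability at least $7/8$, every element that is flexible at the end is saturated.

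*Few elements of each set become saturated.* Fix $S\in\mathcal S$, and let

$$\psi(a)=2a-a^2,\qquad Y_t=\sum_{z\in S}\psi(\tilde y_t(z)).$$

Then $Y_0\le2$, since the input point has load at most 1 on $S$. Let $A$ be the set of elements of $S$ that are active in step $t$. We have $Y_t-Y_{t-1}=\alpha-\beta$, where

$$\alpha=\sum_{z\in A}\psi'(\tilde y_{t-1}(z))\,\delta_t(z),\qquad\beta=\sum_{z\in A}\delta_t(z)^2 .$$

On the range of $\tilde y$ we have $|\psi'|\le3$. So (2) and Lemma 5 give, conditionally on the past,

$$\mathbb E\,\alpha^2\le\frac{9|A|\gamma^2}{N},\qquad\mathbb E\,\beta\ge\frac{|A|\gamma^2}{4hN},$$

and hence $\mathbb E\,\alpha^2\le36h\,\mathbb E\,\beta$. Also $|\alpha|\le1$ and $0\le\beta\le1$, and the random sign gives $\mathbb E\,\alpha=\mathbb E\,\alpha\beta=0$.

Take $\lambda=1/(37h)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\,e^{\lambda(\alpha-\beta)}\le1-\lambda\,\mathbb E\,\beta+\lambda^2(36h+1)\,\mathbb E\,\beta\le1 .$$

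Thus $e^{\lambda Y_t}$ is a supermartingale, and $\Pr[Y_T>2+37h\ell]\le e^{-\ell}\le1/(8N)$.

A saturated element contributes at least $1-3/N$ to $Y_T$, and any other element contributes at least $-3/N$. So with probability at least $7/8$, every $S\in\mathcal S$ has at most $5+37h\ell\le K$ saturated elements.

*Loads stay small.* Let $\theta=1/(4\sqrt h)$. By (2) and $\Pi_{zz}\le1$, each step satisfies $\mathbb E\,e^{\theta\delta_t(z)}\le1+\theta^2\gamma^2/N$ conditionally on the past. Therefore

$$\Pr\big[y_T(z)-y_0(z)>8\sqrt h\,\ell\big]\le\exp\big(-2\ell+T\theta^2\gamma^2/N\big)=e^{-\ell}.$$

With probability at least $7/8$, every final load is at most $1+8\sqrt h\,\ell+1/N\le K$.

The three events together imply both conclusions of the lemma. ∎

## 4 Weights whose shortest paths have few links

To apply Theorem 2, we need $h$-short weights that support a good splittable flow. Optimal dual prices need not be $h$-short, because a shortest path may make a long detour around an expensive node. We give two ways to prevent this.

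Both use positive node weights $\omega$, which (1) converts to link weights. For $u\ne v$, let $D(u,v)$ be the least total weight of the nodes on a $u$–$v$ path, and put $D(u,u)=0$. In this section, load vectors are restricted to nodes.

### 4.1 Networks that carry uniform traffic well

Let $G$ be strongly connected (connected, if undirected). Let $\kappa$ be the least congestion of a splittable flow with demand $1/n$ between every ordered pair of distinct nodes. Note that $\kappa\ge1$.

A vertex-transitive network has $\kappa\le\mathrm{diam}(G)+1$, as one sees by spreading each demand evenly over its paths with fewest links. Next suppose that $G$ is undirected, and that every set $S$ of at most $n/2$ nodes has at least $\phi|S|$ neighbors outside $S$, where $0<\phi\le1$. Then the approximate max-flow min-cut theorem for node capacities gives $\kappa=O(\phi^{-1}\log n)$ [13, 10].

**Theorem 6.** *For every strongly connected network and every set of commodities, strict weights of congestion at most $2^{O(\log^2(\kappa\log n))}\,C^*$ can be found in expected polynomial time.*

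The idea is to smooth the prices, so that any two cheap nodes are joined by a cheap path.

**Lemma 7.** *In a strongly connected network, one can find in polynomial time $\lceil16\kappa\lg8n\rceil$-short weights whose shortest paths support a splittable flow of congestion at most $4C^*$.*

*Proof.* Fix a flow of congestion $\kappa$ for the uniform traffic. Let $A(u,v)$ be the load placed on $v$ by those of its commodities that start or end at $u$. Every column of $A$ sums to at most $2\kappa$.

For any positive $\omega$, averaging $D(u,v)\le D(u,m)+D(m,v)$ over $m\in V$ gives

$$D(u,v)\le(A\omega)(u)+(A\omega)(v). \tag{3}$$

Let

$$M=\Big(I-\frac{A}{4\kappa}\Big)^{-1}=\sum_{k\ge0}\Big(\frac{A}{4\kappa}\Big)^k .$$

Then $M\ge I$ entrywise, and every column of $M$ sums to at most 2. Define

$$\Omega=\big\{M\big(q+\tfrac1n\mathbf 1\big): q\text{ is a probability vector on }V\big\}.$$

Every $\omega\in\Omega$ satisfies

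$$\omega\ge\tfrac1n\mathbf 1,\qquad\sum_v\omega(v)\le4,\qquad A\omega\le4\kappa\,\omega. \tag{4}$$

Consider the zero-sum game with payoff $\omega\cdot x$. The minimizer chooses the load vector $x$ of a splittable flow for the given commodities, and the maximizer chooses $\omega\in\Omega$. Compute a saddle point $(x,\omega)$ by linear programming.

Since $x$ is a best response, it uses only $\omega$-shortest paths. Comparison with an optimal flow shows that $\omega\cdot x\le4C^*$. Since $\omega$ is a best response, every node $v$ satisfies

$$x(v)\le M\big(e_v+\tfrac1n\mathbf 1\big)\cdot x\le\omega\cdot x\le4C^*.$$

It remains to count the nodes on a shortest path. Suppose that $k\ge2$ of them have weights in $[\theta,2\theta)$, and let $u$ and $v$ be the first and last of these. The subpath from $u$ to $v$ is shortest, so (3) and (4) give

$$k\theta\le D(u,v)\le4\kappa\big(\omega(u)+\omega(v)\big)<16\kappa\theta .$$

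Thus each such interval accounts for at most $16\kappa$ nodes of the path. All weights lie in $[1/n,4]$, which is covered by at most $\lg8n$ such intervals. ∎

**Proof of Theorem 6:** Apply Theorem 2 to the weights and flow of Lemma 7. ∎

### 4.2 Competing with short routes in arbitrary networks

Let $C_H$ be the least congestion of a splittable flow on paths of at most $H$ links. We assume that such a flow exists. It can be computed by linear programming on $H+1$ layered copies of $V$.

**Theorem 8.** *For every network, every set of commodities and every $H\ge2$, strict weights of congestion at most $2^{O((\log n\log H)^{2/3})}\,C_H$ can be found in expected polynomial time.*

Here we control the prices by relaxing the capacities.

**Lemma 9.** *For every integer $j$ with $1\le j\le\lg n$, one can find in polynomial time $(2H+2)^{j+1}$-short weights whose shortest paths support a splittable flow of congestion at most $2\lceil n^{1/j}\rceil\,C_H$.*

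*Proof.* Scale so that $C_H=1$, and let $x^*$ be the load vector of a flow attaining $C_H$. Put $L=2\lceil n^{1/j}\rceil$ and $g=2H+2$.

Minimize $\sum_vx(v)$ over all splittable flows, subject to $x(v)\le L$ for every $v$. Let $x$ be an optimal solution, let $p\ge0$ be optimal multipliers for the capacity constraints, and put $\omega=\mathbf 1+p$. Then $x$ uses only $\omega$-shortest paths, and $x(v)=L$ whenever $\omega(v)>1$.

For $\theta\ge1$, let $W(\theta)$ be the total weight of the nodes whose weight exceeds $\theta$. We have

$$L\,W(1)\le\omega\cdot x\le\omega\cdot x^*\le W(1)+n,$$

so $W(1)\le n$.

Now let $\theta\ge g$, and write $D_i=D(s_i,t_i)$. In $x$, only commodities with $D_i>\theta$ use nodes of weight above $\theta$. In $x^*$, each path of such a commodity has weight at least $D_i$. Its nodes of weight at most $\theta/g$ contribute at most $\theta/2$, so its other nodes contribute at least $D_i/2$. Hence

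$$L\,W(\theta)\le\sum_{i:\,D_i>\theta}d_iD_i\le2\sum_{v:\,\omega(v)>\theta/g}\omega(v)\,x^*(v)\le2\,W(\theta/g).$$

It follows that $W(g^j)\le n(2/L)^j\le1$, so no node has weight above $g^j$. Consequently $D_i\le(H+1)g^j\le g^{j+1}$ for every $i$. As all weights are at least 1, this also bounds the number of nodes on each shortest path of a commodity. ∎

**Proof of Theorem 8:** If $\lg H>\sqrt{\lg n}$, then $2^{(\lg n\lg H)^{2/3}}>n$. Any strict weights then suffice, for example distinct powers of two.

Otherwise, apply Lemma 9 with $j=\lceil(\lg n)^{1/3}/(\lg H)^{2/3}\rceil$, and write $\rho=(\lg n\lg H)^{1/3}$. The lemma loses a factor $2^{O(\rho^2)}$ and gives $h$-short weights with $\lg h=O(\rho)$. Since $\lg\lg n=O(\rho)$, Theorem 2 loses a further factor $2^{O(\rho^2)}$. ∎

## 5 Shortest-path routing in acyclic networks

In an acyclic network, the losses of successive rounds need not multiply.

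**Theorem 10.** *Let $G$ be a directed acyclic graph in which every path has at most $h$ links. For every set of commodities, there exist strict weights of congestion at most*

$$\min\Big\{(h+1)(1+\ln n),\ 1+\sqrt{(n\ln n)/2}\Big\}\cdot C^*.$$

We construct random weights under which different nodes choose their next hops independently, and under which the expected loads are those of an optimal flow. Only the total loads are reproduced. The flows of individual commodities may change.

The tool is a standard consequence of convex duality. For a polytope $Q$, let $Q[c]$ be the face on which $c\cdot y$ is minimized. The expectation of a random face is the Minkowski sum of its possible values, weighted by their probabilities.

**Lemma 11.** *Let $x$ lie in the relative interior of a polytope $Q$, and let $\xi$ be a bounded random vector. Then $x\in\mathbb E\,Q[p+\xi]$ for some deterministic vector $p$.*

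*Proof.* Let $\varphi(p)=\mathbb E\min_{y\in Q}(p+\xi)\cdot(y-x)$. This function is continuous, and depends only on the projection of $p$ onto the span of $Q-x$. It tends to $-\infty$ as that projection grows, because $x$ is relatively interior. So it has a maximizer $p$.

By bounded convergence, the one-sided derivative of $\varphi$ at $p$ in a direction $c$ is

$$\mathbb E\min_{y\in Q[p+\xi]}c\cdot(y-x)=\min_{y\in\mathbb E\,Q[p+\xi]}c\cdot(y-x).$$

This is at most 0 for every $c$. Hence no hyperplane strictly separates $x$ from $\mathbb E\,Q[p+\xi]$. ∎

The *layer* of a node is the number of links on a longest path ending at it, so layers range from $0$ to $h$. Give every link an independent value, uniform in $[0,1]$. Let $\xi_u$ be the list of values on the links leaving $u$.

**Lemma 12.** *Fix a splittable flow in an acyclic network. There are positive link weights, depending on the random values, with the following properties.*

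1. *Almost surely, all shortest paths are unique.*
2. *The next hop $\nu(u,t)$ from $u$ toward $t$ depends only on $\xi_u$.*
3. *The expected load of each node equals its load in the given flow.*

*Proof.* Let $E_j$ be the set of links whose tails have layer at least $j$, and let $x_j$ be the vector of the given loads on $E_j$. Let $\xi^j$ equal the random values on $E_j\setminus E_{j+1}$, and zero elsewhere. We choose deterministic vectors $q^j,p^j$ supported on $E_j$, and compare paths lexicographically by their costs under

$$q^0,\ p^0+\xi^0,\ q^1,\ p^1+\xi^1,\ \dots,\ q^{h-1},\ p^{h-1}+\xi^{h-1}. \tag{5}$$

This order is realized by positive weights. First combine the vectors in (5) with rapidly decreasing coefficients. Then add to each link a large multiple of the difference between the layers of its ends. The addition changes all paths with the same endpoints equally.

For $u$ of layer at least $j$, let $\mathcal R_j(u,t)$ be the set of cheapest $u$–$t$ paths under the first $2j$ vectors of (5). These paths lie in $E_j$, where $\xi^0,\dots,\xi^{j-1}$ vanish. So $\mathcal R_j(u,t)$ is deterministic.

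If $u$ has layer exactly $j$, then $\xi^j$ affects only the first link of a path from $u$. Under the first $2j+2$ vectors, therefore, the cheapest paths from $u$ to any $t\ne u$ almost surely share their first link, and this link depends only on $\xi_u$. Suffixes of cheapest paths are cheapest, so properties 1 and 2 hold for any choice of the $q^j$ and $p^j$.

We now choose these vectors in order. Let $d_j(u,t)$ be the expected demand with destination $t$ whose route has $u$ as its first node of layer at least $j$. We allow $u=t$. This number is determined by the first $2j$ vectors. Define

$$Q_j=\sum_{u,t}d_j(u,t)\,\mathrm{conv}\,\mathcal R_j(u,t)\subseteq\mathbb R^{E_j},$$

where paths are identified with their link incidence vectors. We maintain the invariant $x_j\in Q_j$. It holds for $j=0$, since $Q_0$ contains the link loads of all splittable flows.

Given $x_j\in Q_j$, choose $q^j$ so that $Q'=Q_j[q^j]$ is the smallest face containing $x_j$. By Lemma 11, choose $p^j$ so that $x_j\in\mathbb E\,Q'[p^j+\xi^j]$. The face $Q'[p^j+\xi^j]$ is the sum, with coefficients $d_j(u,t)$, of the following sets:

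- $\mathrm{conv}\,\mathcal R_{j+1}(u,t)$, if $u$ has layer above $j$;
- the link $(u,\nu(u,t))$ plus $\mathrm{conv}\,\mathcal R_{j+1}(\nu(u,t),t)$, if $u$ has layer $j$ and $t\ne u$.

Since $\xi^j$ is independent of the values in earlier layers, every $v$ of layer above $j$ satisfies

$$d_{j+1}(v,t)=d_j(v,t)+\sum_{u\ne t\text{ in layer }j}d_j(u,t)\Pr[\nu(u,t)=v].$$

Hence $\mathbb E\,Q'[p^j+\xi^j]=\{m_j\}\times Q_{j+1}$, where $m_j$ is the vector of expected loads on $E_j\setminus E_{j+1}$. It follows that $m_j$ agrees with the given flow, and that $x_{j+1}\in Q_{j+1}$.

So all expected link loads agree with the given flow. The load of a node is the demand originating there plus the loads of its incoming links, which proves property 3. ∎

**Proof of Theorem 10:** Scale so that $C^*=1$, and apply Lemma 12 to an optimal flow. Fix a node $z$, and let $X(z)$ be its random load. We reveal the layers from last to first, setting

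$$X_j=\mathbb E\big[X(z)\mid\xi^j,\dots,\xi^{h-1}\big].$$

Then $X_0=X(z)$ and $X_h=\mathbb E\,X(z)\le1$. For $u$ in layer $j$, let

$$Y_u=\sum_t d_j(u,t)\cdot\mathbf 1[\text{the route from }u\text{ to }t\text{ contains }z].$$

The sum $\sum_td_j(u,t)$ is the expected load of $u$, so $0\le Y_u\le1$.

The traffic arriving at layer $j$ is independent of $\xi^j,\dots,\xi^{h-1}$, and a route visits that layer at most once. Therefore

$$X_j=Y'+\sum_{u\text{ in layer }j}Y_u .$$

Here $Y'\ge0$ accounts for traffic that reaches $z$ without visiting layer $j$, and depends only on $\xi^{j+1},\dots,\xi^{h-1}$. Given these later values, the $Y_u$ are independent, and their means sum to $X_{j+1}-Y'$. So for every $\lambda>0$,

$$\mathbb E\big[e^{\lambda X_j}\mid\xi^{j+1},\dots,\xi^{h-1}\big]\le e^{\lambda Y'+(e^\lambda-1)(X_{j+1}-Y')}\le e^{(e^\lambda-1)X_{j+1}}.$$

Take $\lambda_j=1/(h+1-j)$. For $j<h$ we have $e^{\lambda_j}-1\le\lambda_j/(1-\lambda_j)=\lambda_{j+1}$. Iterating gives $\mathbb E\,e^{X(z)/(h+1)}\le e$. Summing over $z$ and applying Jensen's inequality,

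$$\mathbb E\max_zX(z)\le(h+1)(1+\ln n).$$

For the second bound, apply Hoeffding's lemma [12] to each of the at most $n$ variables $Y_u$, in the same order. This gives $\mathbb E\,e^{\lambda(X(z)-1)}\le e^{\lambda^2n/8}$. Hence

$$\mathbb E\max_zX(z)\le1+\frac{\ln n}{\lambda}+\frac{\lambda n}{8},$$

and the best $\lambda$ gives $1+\sqrt{(n\ln n)/2}$. Some outcome with unique shortest paths has congestion no larger than the expectation. ∎

## A Implementation of Section 3

We assume rational input and verify that each operation takes polynomial time.

**Faces.** For commodity $i$, the oriented links of its shortest paths form an acyclic graph $G_i$. The $s_i$–$t_i$ flows of value $d_i$ in $G_i$ are exactly the mixtures of these paths. So $F(w)$ is a linear image of a product of flow polytopes, and this product has a description of polynomial size.

The preimage of a face of $F(w)$ is a face of the product, so it is obtained by setting some flow variables to zero. Every relatively interior point of the face is the image of a relatively interior point of its preimage. To find the smallest face containing $x$, it therefore suffices to delete the variables that vanish in all preimages of $x$. This takes one linear program per variable.

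The conservation equations on the remaining variables determine the span of $F-F$, and hence $\Pi$. Membership tests, settling moves and the selection of a vertex are also done by linear programming.

**Sizes of numbers.** One attempt of THIN visits at most $N+1$ faces. Their projections and defining inequalities have polynomial encoding length, independently of the current point. A random step adds a fixed multiple of a column of $\Pi$. A settling move in direction $u$ that stops at an inequality $a\cdot x\le b$ adds the vector $u\,(b-a\cdot x)/(a\cdot u)$. Thus a common denominator for $x$ is enlarged only $O(N)$ times per attempt, by polynomially many bits each time.

**Recovering the weights.** The final vertex specifies one path $P_i$ for each commodity. We compute weights for these paths by the usual inverse shortest-path linear program (see [2]). Its variables are link weights $w'(e)\ge1$ and potentials $\pi_i(v)$. For each commodity $i$ and each oriented link $(u,v)$, we require the slack $w'(uv)+\pi_i(u)-\pi_i(v)$ to be

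- zero, if $(u,v)$ is on $P_i$;
- at least 1, if $(u,v)$ is not on $P_i$ but $v$ is;
- nonnegative otherwise.

Every other $s_i$–$t_i$ path contains a link of the second kind, so any solution makes $P_i$ uniquely shortest. The program is feasible: scale up the strict weights of Lemma 1, and let $\pi_i$ be the distance from $s_i$, with one large value at all unreachable nodes.
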